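\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx, amsmath, amssymb, amsfonts, amsthm, enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title[Sharp Exponents for Directional Constraint Qualifications]
{Sharp Exponents for Directional Constraint Qualifications of Integral Constraints in Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

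\begin{abstract}
Mao and Ye proved that directional quasi-normality is sufficient for directional metric subregularity of finitely many constraints on an Asplund space. We determine when this condition can be weakened for smooth integral equalities and inequalities on a nonatomic space $L^p$, $1<p<\infty$. It is necessary for all such systems if and only if $p<4$. Moreover, subregularity in one linearized feasible direction implies ordinary subregularity for all such systems if and only if $p<2$. Both exponents are unchanged by polyhedral pointwise constraints, provided quasi-normality is tested only at points satisfying them. With general convex pointwise constraints, the range $p<4$ shrinks exactly to $p\le2$. In these ranges we obtain an explicit criterion in terms of the integrand. The proofs rest on a characterization of directional subregularity that holds for every $p\in(1,\infty)$, and examples show that each exponent is sharp.
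\end{abstract}

\maketitle

\section{Introduction}
We study constraint systems of the form
\begin{equation}\label{eq:model}
    x(\omega)\in K(\omega)\ \text{ a.e.},\qquad
    P(x):=\int_\Omega g(\omega,x(\omega))\,d\mu(\omega)\in\Lambda,
\end{equation}
where $x\in X:=L^p(\mu;\R^n)$ with $1<p<\infty$, the probability measure $\mu$ is nonatomic, the sets $K(\omega)$ are closed and convex, and $\Lambda\subset\R^d$ is a convex polyhedron. The integrand $g$ is of class $C^4$ in its second argument and has growth of order at most $p$; see \eqref{eq:H} below. It need not be convex. The model covers isoperimetric, moment and expectation constraints, with or without pointwise bounds (see, e.g., \cite{AP}).

Directional metric subregularity \cite{G13} asks for an error bound only near one ray, and this is enough for the existence of multipliers when the ray is critical. Mao and Ye \cite{MY} recently developed this approach in Asplund spaces. For a finite-dimensional image space, they showed that directional subregularity follows from directional quasi-normality \cite[Corollary~4.10]{MY}. They also gave a joint criterion for two blocks of constraints, one of which is known to be subregular \cite[Corollary~4.13]{MY}. System \eqref{eq:model} has this two-block structure. We ask two questions about it. Can the sufficient conditions of \cite{MY} be weakened? And is the directional property really weaker than the ordinary one?

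In finite dimensions, both answers are affirmative for simple reasons. The system $x_1=0$, $x_1^2\le0$ in $\R^2$ is subregular but not quasi-normal in the direction $(0,1)$. The inequality $x_1^2\le x_2^2$ is subregular at the origin in that direction, but not in the ordinary sense. Accordingly, the closest earlier results are sufficient conditions. Directional pseudo- and quasi-normality were introduced by Bai, Ye and Zhang \cite{BYZ}. Benko, \v{C}ervinka and Hoheisel \cite{BCH} expressed pseudo-normality as an extremal property of the abnormal Lagrangian. From this they recovered Gfrerer's second-order sufficient condition \cite{G11} and obtained higher-order ones. Nondirectional versions relative to an abstract constraint set appear in \cite{BO,GYZ}.

For \eqref{eq:model}, the answers depend on $p$. Our results, all for linearized feasible directions, are as follows.
\begin{itemize}
    \item For every $p\in(1,\infty)$, directional subregularity holds if and only if each abnormal multiplier satisfies either a global Weierstrass condition or a decay estimate of order $p$ (Theorem~\ref{thm:main}).
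    \item For $p<2$, subregularity in one direction is equivalent to ordinary subregularity (Theorem~\ref{thm:collapse}). For every $p\ge2$ there is a counterexample (Example~\ref{ex:two}).
    \item For $p<4$ and polyhedral $K(\omega)$, directional subregularity is equivalent to directional quasi-normality relative to the pointwise constraints, and to an explicit condition on the integrand (Theorems~\ref{thm:collapse} and~\ref{thm:four}). Thus, when $K\equiv\R^n$, the converse of \cite[Corollary~4.10]{MY} holds. For every $p\ge4$ this converse fails, and the linearization together with all abnormal Lagrangians no longer determines directional subregularity (Example~\ref{ex:four}).
    \item For general convex $K(\omega)$, the same equivalences hold for $p\le2$, and for every $p>2$ there is a counterexample (Examples~\ref{ex:four} and~\ref{ex:curved}).
\end{itemize}

Our main tools are classical: Lyapunov's convexity theorem and variations on sets of small measure. They belong to the theory of integral functionals, in which local minimizers are known to be global \cite{Gi1,Gi2}. Here they have to be used inside a directional neighborhood. At distance $t$ from the reference point, such a neighborhood admits changes of size one on sets of measure comparable to $t^p$. The two exponents come from comparing $t^p$ with the linearization error $t^2$ and with its square $t^4$.

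Section~\ref{sec:prelim} fixes the setting and collects the tools. Section~\ref{sec:char} proves the characterization, and Section~\ref{sec:sharp} derives the sharp exponents. Section~\ref{sec:opt} draws a consequence for optimality conditions, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
The norm of $X$ is $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $|s|_1:=\sum_i|s_i|$. The characteristic function of a set $B$ is $\one_B$. For a convex set $C$, we write $T(x;C)$ and $N(x;C)$ for the tangent and normal cones, $\ri C$ for the relative interior, and $C^\circ$ for the negative polar cone. For $y\in\R^d$ we put $P_y(x):=\langle y,P(x)\rangle$. The symbol $D^jg$ denotes the $j$th derivative of $g$ in its second argument.

\section{Preliminaries}\label{sec:prelim}

In this section we state the standing assumptions, define the constraint qualifications, and record the implications between them that hold for every $p$.

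\subsection{Integral Constraints}
Throughout, $(\Omega,\Sigma,\mu)$ is a complete nonatomic probability space, $1<p<\infty$, and $K:\Omega\rightrightarrows\R^n$ is measurable with closed convex values. We translate the reference point and its image to the origin and replace the polyhedron by its tangent cone, which changes no local property. Hence we assume that $0\in K(\omega)$, that $g(\omega,0)=0$, and that $\Lambda$ is a polyhedral convex cone.

The integrand $g:\Omega\times\R^n\to\R^d$ is measurable in $\omega$ and of class $C^4$ in $\xi$. For some $M>0$ and all $\omega$, it satisfies
\begin{equation}\label{eq:H}
\begin{aligned}
    |Dg(\omega,\xi)|&\le M(1+|\xi|^{p-1}) &&\text{for all }\xi,\\
    |D^jg(\omega,\xi)|&\le M &&\text{for }|\xi|\le1,\ j=2,3,4.
\end{aligned}
\end{equation}
For example, an autonomous $C^4$ integrand obeying the first bound satisfies \eqref{eq:H} after translation by any bounded reference point. By the continuity of superposition operators, $P$ is continuously Fr\'echet differentiable. Put
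\begin{gather*}
    A:=\nabla P(0),\qquad r(x):=\dist(P(x),\Lambda),\\
    \K:=\{x\in X\mid x(\omega)\in K(\omega)\text{ a.e.}\},\qquad S:=\K\cap P^{-1}(\Lambda).
\end{gather*}
The sets $\K$ and $T(0;\K)=\operatorname{cl}(\R_+\K)$ are \emph{decomposable}: together with $x$ and $z$, they contain $x\one_{\Omega\setminus B}+z\one_B$ for every $B\in\Sigma$.

\begin{lemma}\label{lem:mix}
Let $\Phi(x)=\int\varphi(\omega,x(\omega))\,d\mu$, where $\varphi$ takes values in $\R^m$ and is integrable along two given functions $x,z\in X$. For each $\theta\in[0,1]$ there is $B\in\Sigma$ such that $w:=x\one_{\Omega\setminus B}+z\one_B$ satisfies
\[
    \Phi(w)=(1-\theta)\Phi(x)+\theta\Phi(z),\qquad \|w-x\|=\theta^{1/p}\|z-x\|.
\]
\end{lemma}

\begin{proof}
The vector measure $B\mapsto\int_B\big(\varphi(\cdot,z)-\varphi(\cdot,x),\,|z-x|^p\big)\,d\mu$ has convex range by Lyapunov's theorem \cite[Chapter~IX]{DU}. It therefore attains $\theta$ times its value at $\Omega$.
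\end{proof}

We call $w$ a \emph{$\theta$-mixture of $x$ and $z$ for $\Phi$}. Next, define the forms
\[
    P_y^{(j)}(h):=\frac1{j!}\int\big\langle y,D^jg(\omega,0)[h(\omega),\dots,h(\omega)]\big\rangle\,d\mu,\qquad j=1,2,3,
\]
and abbreviate $Q_y:=P_y^{(2)}$ and $\Gamma_y:=P_y^{(3)}$. Note that $P_y^{(1)}(h)=\langle y,Ah\rangle$. The form $P_y^{(j)}$ is continuous on $X$ when $j\le p$, and it is always defined on bounded functions. For bounded $h$, Taylor's formula gives
\begin{equation}\label{eq:taylor_bounded}
\begin{aligned}
    P(th)&=tAh+O(t^2),\\
    P_y(th)&=t\langle y,Ah\rangle+t^2Q_y(h)+t^3\Gamma_y(h)+O(t^4).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $p<4$, $t_k\downarrow0$ and $u_k\to u$ in $X$. Then
\[
    P_y(t_ku_k)=\sum_{1\le j\le p}t_k^jP_y^{(j)}(u_k)+o(t_k^p).
\]
\end{lemma}

\begin{proof}
Let $\ell:=\lfloor p\rfloor$. By \eqref{eq:H}, the difference between $g(\omega,\xi)$ and its Taylor polynomial of degree $\ell$ at the origin is bounded by $C|\xi|^p\min\{|\xi|^{\ell+1-p},1\}$. The functions $|u_k|^p\min\{|t_ku_k|^{\ell+1-p},1\}$ are uniformly integrable and tend to zero in measure, so their integrals tend to zero.
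\end{proof}

We also use the following separation theorem \cite[Theorem~20.2]{R}. Let $C_1,C_2\subset\R^m$ be convex sets containing the origin, with $C_1$ polyhedral. Then
\begin{equation}\label{eq:sep}
    C_1\cap\ri C_2=\emptyset\quad\Longrightarrow\quad
    \exists\,y\in C_1^\circ:\ \langle y,\cdot\rangle\ge0\text{ and }\langle y,\cdot\rangle\not\equiv0\text{ on }C_2.
\end{equation}

\subsection{Directional Constraint Qualifications}
For $u\in X$ and $\delta>0$, set
\[
    \U_\delta(u):=\{th\mid 0\le t\le\delta,\ \|h-u\|\le\delta\}.
\]
Each of these sets contains a directional neighborhood of the origin in the sense of \cite{G13,MY}, and conversely. We say that \eqref{eq:model} is \emph{subregular in the direction $u$} if $F(x):=(x-\K,\,P(x)-\Lambda)$ is metrically subregular at $(0,(0,0))$ in that direction. This means that, for some $\kappa,\delta>0$,
\[
    \dist(x,S)\le\kappa\big(\dist(x,\K)+r(x)\big)\qquad\forall x\in\U_\delta(u).
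\]
The case $u=0$ is ordinary subregularity. The property holds trivially unless $u$ belongs to the \emph{linearized cone}
\[
    \LL:=\{u\in T(0;\K)\mid Au\in\Lambda\}.
\]
For $u\in\LL$, it is equivalent to the existence of $\kappa,\delta>0$ with
\begin{equation}\label{eq:eb}
    \dist(x,S)\le\kappa\,r(x)\qquad\forall x\in\K\cap\U_\delta(u).
\end{equation}
Indeed, $\dist(tu,\K)=o(t)$, so the metric projection onto $\K$ maps $\U_{\delta'}(u)$ into $\U_\delta(u)$ when $\delta'$ is small. One then applies \eqref{eq:eb} at the projection and uses the local Lipschitz continuity of $r$.

The cone of \emph{abnormal multipliers} is
\[
    Y_0:=\{y\in\Lambda^\circ\mid\langle y,Ax\rangle\ge0\ \ \forall x\in\K\},
\]
and the functions $P_y$ with $y\in Y_0$ are the \emph{abnormal Lagrangians}.

\begin{definition}[Relative pseudo- and quasi-normality]\label{def:normal}
Let $u\in\LL$.
\begin{enumerate}
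\item[(i)] \emph{Relative pseudo-normality} holds in the direction $u$ if, for every $y\in Y_0$, there is $\delta>0$ such that $P_y\le0$ on $\K\cap\U_\delta(u)$.
\item[(ii)] \emph{Relative quasi-normality} holds in the direction $u$ if there are no $y\in Y_0\setminus\{0\}$ and sequences $t_k\downarrow0$, $u_k\to u$, $s_k\to0$, $y_k\to y$ such that, for all $k$, one has $t_ku_k\in\K$, $s_k\in\Lambda$, $y_k\in N(s_k;\Lambda)$ and
\begin{equation}\label{eq:sign}
    [y]_i\,[P(t_ku_k)-s_k]_i>0\quad\text{whenever }[y]_i\ne0.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:compare}
If $K\equiv\R^n$, then $Y_0=\Lambda^\circ\cap\ker A^*$, and (ii) is exactly \cite[Definition~4.3]{MY}. Part (i) is the extremal form of pseudo-normality used in \cite{BCH}. It involves a fixed multiplier, unlike \cite[Definition~4.1]{MY}.

The joint quasi-normality of \cite[Definition~4.11]{MY} tests the signs also at points outside $\K$, and for this reason it is not necessary for any $p$. Take $K\equiv\{0\}\times\R$, $P(x)=\int x_1\,d\mu$, $\Lambda=\{0\}$ and $u\equiv(0,1)$. Then $S=\K$, so \eqref{eq:eb} holds. The joint condition is violated by the constant functions $(0,t_k)$ for the first block and $(t_k^2,t_k)$ for the second, with multipliers $(-1,0)$ and $1$. This is why Definition~\ref{def:normal} requires $t_ku_k\in\K$, as in \cite{BO,GYZ}.
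\end{remark}

The next proposition adapts the Ekeland argument of \cite[Lemma~3.1 and Theorem~3.2]{BCH}; see also \cite{BYZ,MY}.

\begin{proposition}\label{prop:suff}
Let $u\in\LL$.
\begin{enumerate}
\item[\rm(i)] If \eqref{eq:model} is not subregular in the direction $u$, then there are $y\in Y_0$, $t_k\downarrow0$ and $x_k\in\K\setminus S$ such that $x_k/t_k\to u$ and $P_y(x_k)/r(x_k)\to1$.
\item[\rm(ii)] In the direction $u$, relative pseudo-normality implies relative quasi-normality, which implies subregularity.
\end{enumerate}
\end{proposition}

\begin{proof}
There are only finitely many distinct cones $N(s;\Lambda)$, and they are closed. Therefore
\begin{equation}\label{eq:poly}
    y_k\in N(s_k;\Lambda),\ y_k\to y\quad\Longrightarrow\quad\langle y,s_k\rangle=0\ \text{ for all large }k.
\end{equation}

(i) Since \eqref{eq:eb} fails, there are $t_k\downarrow0$ and $x_k'\in\K$ with $x_k'/t_k\to u$ and $d_k:=\dist(x_k',S)>k^2r(x_k')$. Ekeland's principle gives a point $x_k\in\K$ that minimizes $r+k^{-1}\|\cdot-x_k\|$ on $\K$ and satisfies
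\[
    \|x_k-x_k'\|\le k\,r(x_k')<d_k/k.
\]
Hence $x_k\notin S$. Since $d_k\le\|x_k'\|=O(t_k)$, we also have $x_k/t_k\to u$.

Let $s_k$ be the projection of $P(x_k)$ onto $\Lambda$, and put $y_k:=(P(x_k)-s_k)/r(x_k)\in N(s_k;\Lambda)$. Along a subsequence, $y_k\to y\in\Lambda^\circ$ with $|y|=1$. The function $r$ is differentiable at $x_k$, and minimality gives
\[
    \langle y_k,\nabla P(x_k)(x-x_k)\rangle\ge-k^{-1}\|x-x_k\|\qquad\forall x\in\K.
\]
Thus $y\in Y_0$. By \eqref{eq:poly}, $P_y(x_k)/r(x_k)=\langle y,y_k\rangle$ for large $k$, and this tends to $1$.

(ii) Summing \eqref{eq:sign} over $i$ and using \eqref{eq:poly} gives $P_y(t_ku_k)>0$ for large $k$. This proves the first implication. The second holds because the sequences constructed in (i) satisfy \eqref{eq:sign} for large $k$.
\end{proof}

\section{A Characterization of Directional Metric Subregularity}\label{sec:char}

In this section $p\in(1,\infty)$ is arbitrary, and the convex sets $K(\omega)$ need not be polyhedral. We first derive some consequences of the error bound (Lemma~\ref{lem:first}). We then restore feasibility at a quadratic cost (Lemma~\ref{lem:correct}) and deduce the characterization (Theorem~\ref{thm:main}).

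\begin{lemma}\label{lem:first}
Let $u\in\LL$, and suppose that \eqref{eq:eb} holds with constants $\kappa,\delta$.
\begin{enumerate}
\item[\rm(i)] There are $x_t\in S$ with $x_t/t\to u$ as $t\downarrow0$.
\item[\rm(ii)] $\langle y,Ax\rangle=0$ for all $y\in Y_0$ and $x\in\K$.
\item[\rm(iii)] For every $\varepsilon>0$ there is $\eta>0$ such that $P_y(x)\le\varepsilon|y|\,r(x)$ for all $y\in Y_0$ and all $x\in\K\cap\U_\delta(u)$ with $\|x\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The projection of $tu$ onto $\K$ equals $tu+o(t)$. Its residual is $o(t)$ because $Au\in\Lambda$. Now apply \eqref{eq:eb}.

(ii) Let $y\in Y_0$ with $|y|=1$, and put $a(\omega):=Dg(\omega,0)^*y$, so that $|a|\le M$. By decomposability,
\begin{equation}\label{eq:apos}
    \langle a(\omega),x(\omega)\rangle\ge0\ \text{ a.e.}\qquad\forall x\in\K.
\end{equation}
Suppose that $\langle y,Az\rangle>0$ for some $z\in\K$. Then there are $\gamma,N>0$ and a set of positive measure on which $\langle a,z\rangle\ge\gamma$ and $|z|\le N$. Fix a subset $B$ of this set whose measure $m>0$ satisfies $Nm^{1/p}<\delta$. Put
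\[
    w_t:=(1-t)x_t+tz\one_B\in\K.
\]
Then $w_t/t\to u+z\one_B$. Hence $w_t\in\U_\delta(u)$ for small $t$, and $r(w_t)\le tMNm+o(t)$. By \eqref{eq:eb}, there are $v_t\in S$ with $\|w_t-v_t\|\le t\kappa MNm+o(t)$.

Since $P_y(v_t)\le0$ and $\|v_t\|=O(t)$, we have $\int\langle a,v_t\rangle\,d\mu\le o(t)$. By \eqref{eq:apos}, the same bound holds for the integral over $B$, whereas $\int_B\langle a,w_t\rangle\,d\mu\ge t\gamma m$. H\"older's inequality yields
\[
    t\gamma m-o(t)\le\int_B\langle a,w_t-v_t\rangle\,d\mu\le Mm^{1-1/p}\big(t\kappa MNm+o(t)\big).
\]
Thus $\gamma\le\kappa M^2Nm^{1-1/p}$. This is a contradiction, because $p>1$ and $m$ can be arbitrarily small.

(iii) Choose $v\in S$ with $\|x-v\|\le2\dist(x,S)$. Then $\|x-v\|\le2\kappa r(x)$, $\|v\|\le3\eta$ and $P_y(v)\le0$. By (ii),
\[
    P_y(x)\le\langle y,P(x)-P(v)-A(x-v)\rangle\le2\kappa|y|\,r(x)\sup_{\|w\|\le3\eta}\|\nabla P(w)-A\|.
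\]
The supremum tends to zero with $\eta$.
\end{proof}

The error bound provides a feasible point near $x$, but it controls the change in $P_y$ only up to $o(r(x))$. We need a quadratic estimate. To obtain one, we remove $x$ from a fixed fraction of $\Omega$ and place the correction there, so that the two do not interact.

\begin{lemma}\label{lem:correct}
Let $u\in\LL$, and suppose that \eqref{eq:eb} holds with constants $\kappa,\delta$. There are $\theta\in(0,1)$ and $\delta_1,C_1>0$ with the following property. Whenever $x=th\in\K$ with $0<t\le\delta_1$ and $\|h-u\|\le\delta_1$, there is $w\in S$ such that
\begin{equation}\label{eq:correct}
    \Big\|\frac wt-u\Big\|\le\frac\delta2,\qquad
    (1-\theta)P_y(x)\le P_y(w)+C_1|y|\,r(x)^2\quad\forall y\in Y_0.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Finitely many bounded correctors.}
Let $E$ be the image under $A$ of the bounded elements of $\K$. It is convex and contains the origin. By truncation, it is dense in $A\K$. Hence Lemma~\ref{lem:first}(ii) and \eqref{eq:sep} give a point $v\in\Lambda\cap\ri E$. Choose bounded $z_1,\dots,z_q\in\K$ such that the vectors $Az_i$ span the linear hull of $E$ and $v$ is a convex combination of them with positive weights.

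Suppose that $y\in\Lambda^\circ$ and $\langle y,Az_i\rangle\ge0$ for all $i$. Since $\langle y,v\rangle\le0$, all these numbers vanish. Then $y$ annihilates $E$, and so $y\in Y_0$. Writing $Zs:=\sum_is_iz_i$, we conclude that the polyhedral cone $\Delta:=\Lambda-AZ(\R^q_+)$ has polar $Y_0$. Therefore
\begin{equation}\label{eq:distD}
    \dist(b,\Delta)=\max\{\langle y,b\rangle\mid y\in Y_0,\ |y|\le1\}\qquad\forall b\in\R^d.
\end{equation}

Fix $\theta\in(0,1)$ with $\theta^{1/p}\big(\|u\|+\delta+\max_i\|z_i\|\big)\le\delta/4$. There is $H>0$ such that every $b\in\R^d$ admits $\sigma\in\R_+^q$ with
\begin{equation}\label{eq:hoffman}
    |\sigma|_1\le H\dist(b,\Lambda),\qquad\dist(b+\theta AZ\sigma,\Lambda)\le\dist(b,\Delta).
\end{equation}
To see this, let $b'$ be the projection of $b$ onto $\Delta$. Since $\Lambda\subset\Delta$, we have $\dist(b',\Lambda)\le\dist(b,\Lambda)$. The linear system $\sigma\ge0$, $b'+\theta AZ\sigma\in\Lambda$ is consistent. By Hoffman's theorem \cite{H}, the distance from $\sigma=0$ to its solution set is at most a constant, independent of $b'$, times $\dist(b',\Lambda)$.

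\textbf{Step 2: Reduction to finite dimensions.}
Let $\delta_1\le\min\{1,\delta/4\}$, and let $x=th$ be as in the statement. For $s\in\R_+^q$ with $|s|_1\le t$ we have $Zs\in\K$. Let $w(s)\in\K$ be a $\theta$-mixture of $x$ and $Zs$ for $P$. By Lemma~\ref{lem:mix} and the choice of $\theta$,
\[
    P(w(s))=b(s):=(1-\theta)P(x)+\theta P(Zs),\qquad\Big\|\frac{w(s)}t-u\Big\|\le\frac\delta2.
\]
We may decrease $\delta_1$ so that, for all such $x$ and $s$,
\begin{gather}
    \dist(b(s),\Delta)\le\tfrac14\dist(b(s),\Lambda),\label{eq:c1}\\
    |(\nabla b(s)-\theta AZ)\sigma|\le\frac{|\sigma|_1}{4H}\qquad\forall\sigma\in\R^q,\label{eq:c2}\\
    2Hr(x)\le t,\qquad\|Zs\|_\infty\le1.\label{eq:c3}
\end{gather}
Here \eqref{eq:c1} follows from \eqref{eq:distD} and Lemma~\ref{lem:first}(iii) applied at $w(s)$. Estimate \eqref{eq:c2} follows from the continuity of $\nabla P$. For \eqref{eq:c3}, use $r(x)\le|P(th)-tAu|$ and the boundedness of the $z_i$.

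\textbf{Step 3: Iteration.}
Put $s^0:=0$. Given $s^j$, let $\rho_j:=\dist(b(s^j),\Lambda)$, take $\sigma^j$ from \eqref{eq:hoffman} with $b=b(s^j)$, and set $s^{j+1}:=s^j+\sigma^j$. We have $\rho_0\le r(x)$. Suppose that $\rho_i\le2^{-i}r(x)$ for all $i\le j$. Then $|s^j|_1\le|s^{j+1}|_1\le2Hr(x)\le t$, and \eqref{eq:hoffman}--\eqref{eq:c2} give
\[
    \rho_{j+1}\le\dist(b(s^j),\Delta)+\frac{|\sigma^j|_1}{4H}\le\frac{\rho_j}2.
\]
By induction, $s^j$ converges to some $s\ge0$ with $|s|_1\le2Hr(x)$ and $b(s)\in\Lambda$. Thus $w:=w(s)\in S$.

For $y\in Y_0$ we have $\langle y,AZs\rangle=0$. By \eqref{eq:H} and \eqref{eq:c3},
\[
    |P_y(Zs)|\le M|y|\,\|Zs\|_\infty^2\le C_1|y|\,r(x)^2,
\]
where $C_1:=1+4MH^2\max_i\|z_i\|_\infty^2$. Since $P_y(w)=(1-\theta)P_y(x)+\theta P_y(Zs)$, this proves \eqref{eq:correct}.
\end{proof}

We say that $y\in\R^d$ satisfies the \emph{Weierstrass condition} if
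\begin{equation}\label{eq:W}
    P_y(x)\le0\qquad\forall x\in\K.\tag{W}
\end{equation}
By decomposability and a Castaing representation of $K$, this means that, for almost every $\omega$, one has $\langle y,g(\omega,\xi)\rangle\le0$ for all $\xi\in K(\omega)$.

\begin{theorem}\label{thm:main}
Under the standing assumptions, system \eqref{eq:model} is subregular in a direction $u\in\LL$ if and only if every $y\in Y_0$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[\rm(i)] the Weierstrass condition \eqref{eq:W};
\item[\rm(ii)] $u\ne0$, and there are $c,C,\delta_0>0$ such that
\begin{equation}\label{eq:decay}
    P_y(x)\le C\,r(x)^2-c\|x\|^p\qquad\forall x\in\K\cap\U_{\delta_0}(u).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Either condition gives $P_y\le Cr^2$ on some set $\K\cap\U_{\delta_0}(u)$. This excludes the sequences of Proposition~\ref{prop:suff}(i) and proves sufficiency.

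Conversely, assume \eqref{eq:eb}, and let $y\in Y_0$ violate \eqref{eq:W}. Fix $z\in\K$ with $\gamma:=P_y(z)>0$, and fix $\beta>0$ with $\beta^{1/p}(\|z\|+1)\le\delta/2$. Let $\delta_0\le\min\{\delta_1,\delta\}$, let $x=th\in\K$ with $0<t\le\delta_0$ and $\|h-u\|\le\delta_0$, and take $w\in S$ from Lemma~\ref{lem:correct}. If $\delta_0$ is small, then $\|w\|\le1$ and $m:=\beta t^p\le1$.

Let $w'\in\K$ be an $m$-mixture of $w$ and $z$ for $P$. Then $\|w'-w\|\le t\delta/2$, so $\|w'/t-u\|\le\delta$ and $w'\in\U_\delta(u)$. Since $(1-m)P(w)\in\Lambda$, we also have $r(w')\le m|P(z)|$. Apply Lemma~\ref{lem:first}(iii) with $\varepsilon:=\gamma/(2|y||P(z)|)$. After a further decrease of $\delta_0$, independent of $t$ and $h$, it yields
\[
    (1-m)P_y(w)+m\gamma=P_y(w')\le m\gamma/2.
\]
As $P_y(w)\le0$, it follows that $P_y(w)\le-m\gamma/2$. Together with \eqref{eq:correct}, this gives
\[
    (1-\theta)P_y(x)\le C_1|y|\,r(x)^2-\tfrac12\gamma\beta t^p.
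\]
If $u=0$, the choice $h=0$ gives a contradiction. Hence $u\ne0$, and \eqref{eq:decay} follows from $\|x\|\le t(\|u\|+\delta)$.
\end{proof}

For $u=0$, the theorem says that ordinary subregularity holds exactly when all abnormal multipliers satisfy \eqref{eq:W}. Any gain from a nonzero direction must therefore come from \eqref{eq:decay}.

\section{Sharp Exponents for Directional Constraint Qualifications}\label{sec:sharp}

We now compare \eqref{eq:decay} with the Taylor expansion of $P_y$. For $p<2$, the two are incompatible.

\begin{theorem}\label{thm:collapse}
Under the standing assumptions, let $1<p<2$ and $u\in\LL$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] system \eqref{eq:model} is subregular in the direction $u$;
\item[\rm(b)] relative quasi-normality holds in the direction $u$;
\item[\rm(c)] relative pseudo-normality holds in the direction $u$;
\item[\rm(d)] every $y\in Y_0$ satisfies \eqref{eq:W};
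\item[\rm(e)] system \eqref{eq:model} is subregular in the ordinary sense.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (d) implies (c), and Proposition~\ref{prop:suff} gives (c)$\Rightarrow$(b)$\Rightarrow$(a). Theorem~\ref{thm:main} with the zero direction gives (d)$\Leftrightarrow$(e).

Assume (a), and suppose that $y\in Y_0$ violates \eqref{eq:W}. Then $u\ne0$, and \eqref{eq:decay} gives $P_y(x_t)\le-c\|x_t\|^p$ for small $t$, where $x_t$ is as in Lemma~\ref{lem:first}(i). However, $P_y(x_t)=o(t^p)$ by Lemmas~\ref{lem:taylor} and~\ref{lem:first}(ii). This contradiction proves (d).
\end{proof}

For $p\ge2$ the direction matters. The next theorem shows that, below the exponent $4$ and for polyhedral $K(\omega)$, it enters only through the signs of $Q_y(u)$ and $\Gamma_y(u)$.

\begin{theorem}\label{thm:four}
Under the standing assumptions, suppose either that $p=2$, or that $2<p<4$ and almost every $K(\omega)$ is polyhedral. For $u\in\LL$, the following are equivalent:
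\begin{enumerate}
\item[\rm(a)] system \eqref{eq:model} is subregular in the direction $u$;
\item[\rm(b)] relative quasi-normality holds in the direction $u$;
\item[\rm(c)] relative pseudo-normality holds in the direction $u$;
\item[\rm(d)] every $y\in Y_0$ annihilates $A\K$ and satisfies at least one of the following:
\begin{enumerate}
\item[\rm(d1)] the Weierstrass condition \eqref{eq:W};
\item[\rm(d2)] $Q_y(u)<0$;
\item[\rm(d3)] $p\ge3$, $Q_y\le0$ on $\K$, and $\Gamma_y(u)<0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (d). Let $y\in Y_0$, $t_k\downarrow0$ and $u_k\to u$ with $t_ku_k\in\K$. The linear term in Lemma~\ref{lem:taylor} vanishes. Under (d2), that lemma gives $P_y(t_ku_k)=t_k^2Q_y(u)+o(t_k^2)$. Under (d3), it gives $P_y(t_ku_k)\le t_k^3\Gamma_y(u)+o(t_k^3)$. Thus in all three cases $P_y(t_ku_k)\le0$ for large $k$, which proves (c). Proposition~\ref{prop:suff} gives (c)$\Rightarrow$(b)$\Rightarrow$(a).

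Now assume (a), and let $y\in Y_0$. By Lemma~\ref{lem:first}(ii), $y$ annihilates $A\K$. Suppose that (d1) and (d2) both fail. By Theorem~\ref{thm:main}, $u\ne0$ and \eqref{eq:decay} holds. We must prove (d3).

\textbf{Step 1: The quadratic form.}
Let $h\in T(0;\K)$ with $\|h-u\|<\delta_0$. Insert points $th+o(t)$ of $\K$ into \eqref{eq:decay} and divide by $t^2$. Lemma~\ref{lem:taylor} yields
\begin{equation}\label{eq:Qbound}
    Q_y(h)\le C\dist(Ah,\Lambda)^2.
\end{equation}
For $p=2$ the same limit gives $Q_y(u)\le-c\|u\|^2<0$, which we have excluded. Hence $p>2$, the sets $K(\omega)$ are polyhedral, and $Q_y(u)=0$.

Given $z\in\K$, apply \eqref{eq:Qbound} to a $\theta$-mixture of $u$ and $z$ for $(A,Q_y)$. For small $\theta>0$ we obtain
\[
    \theta Q_y(z)\le C\theta^2|Az|^2.
\]
Thus $Q_y\le0$ on $\K$, and hence on $T(0;\K)$. In particular, $Q_y(u\one_B)\le0$ for all $B\in\Sigma$. Since $Q_y(u)=0$, the integrand defining $Q_y(u)$ vanishes almost everywhere. Consequently,
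\begin{equation}\label{eq:Qzero}
    Q_y(su)=0\qquad\text{for every scalar function }s\in L^\infty(\mu).
\end{equation}

\textbf{Step 2: Approximation by bounded directions.}
Call $s\in L^\infty(\mu)$ \emph{admissible} if
\[
    s\ge\tfrac12,\qquad A(su)=Au,\qquad\|su-u\|<\delta_0.
\]
The function $s\equiv1$ is admissible. For an admissible $s$, we construct $s_N\in L^\infty(\mu)$ such that the functions $h_N:=s_Nu$ converge to $su$ and, for large $N$,
\begin{equation}\label{eq:hN}
    h_N\text{ is bounded},\qquad Ah_N=Au,\qquad th_N\in\K\text{ for all small }t>0.
\end{equation}

The cone $\R_+K(\omega)$ is closed, because $K(\omega)$ is a polyhedron containing the origin. Hence $u(\omega)\in\R_+K(\omega)$ a.e., and the measurable sets
\[
    \Omega_N:=\{\omega\mid|u(\omega)|\le N,\ u(\omega)/N\in K(\omega)\}
\]
increase to a set of full measure. The subspaces
\[
    L_N:=\{A(\sigma u)\mid\sigma\in L^\infty(\mu),\ \sigma=0\text{ off }\Omega_N\}\subset\R^d
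\]
increase, so they are constant from some index $N_0$ on. Since $L_{N_0}$ is closed, it contains $A(\sigma u)=\lim_NA(\sigma\one_{\Omega_N}u)$ for every $\sigma\in L^\infty(\mu)$.

The vectors $A(s\one_{\Omega\setminus\Omega_N}u)$ therefore belong to $L_{N_0}$, and they tend to zero. Using a linear right inverse on $L_{N_0}$, choose $\sigma_N$ vanishing off $\Omega_{N_0}$ with
\[
    A(\sigma_Nu)=A(s\one_{\Omega\setminus\Omega_N}u),\qquad\|\sigma_N\|_\infty\to0.
\]
For large $N$, the function $s_N:=s\one_{\Omega_N}+\sigma_N$ is bounded, nonnegative and zero off $\Omega_N$. This gives \eqref{eq:hN} and $h_N\to su$.

\textbf{Step 3: The cubic form.}
Fix $N$ so large that \eqref{eq:hN} holds, $h_N\ne0$ and $\|h_N-u\|<\delta_0$. By \eqref{eq:taylor_bounded}, $r(th_N)=O(t^2)$. Inserting $th_N$ into \eqref{eq:decay} and using \eqref{eq:taylor_bounded} and \eqref{eq:Qzero}, we find
\[
    t^3\Gamma_y(h_N)\le O(t^4)-c\,t^p\|h_N\|^p\qquad(t\downarrow0).
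\]
Since $p<4$, this forces
\begin{equation}\label{eq:cubic}
    p\ge3\qquad\text{and}\qquad\Gamma_y(h_N)<0.
\end{equation}
In particular, $\Gamma_y$ is continuous on $X$, and $\Gamma_y(su)\le0$ for every admissible $s$.

It remains to exclude $\Gamma_y(u)=0$. Suppose that this equality holds, and let $\psi\in L^1(\mu)$ be the integrand defining $\Gamma_y(u)$, so that $\Gamma_y(su)=\int s^3\psi\,d\mu$. By \eqref{eq:cubic}, $\psi$ does not vanish almost everywhere. As its integral is zero, the set $B:=\{\psi>0\}$ has positive measure.

Let $v$ be a $\frac12$-mixture of $(1+\frac12\one_B)u$ and $(1-\frac12\one_B)u$ for $(A,\Gamma_y)$. Then
\[
    Av=Au,\qquad\Gamma_y(v)=\frac34\int_B\psi\,d\mu>0.
\]
For small $\theta>0$, a $\theta$-mixture of $u$ and $v$ for $(A,\Gamma_y)$ has the form $su$ with $s$ admissible. It satisfies $\Gamma_y(su)=\theta\,\Gamma_y(v)>0$, a contradiction. Hence $\Gamma_y(u)<0$, and (d3) holds.
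\end{proof}

For $K\equiv\R^n$, condition (d2) is the inequality in Gfrerer's second-order sufficient condition \cite{G11}, and (d3) is a higher-order test of the kind studied in \cite{BCH}. The new content of Theorem~\ref{thm:four} is that these tests and \eqref{eq:W} exhaust all possibilities.

The following examples show that the restrictions on $p$ cannot be relaxed. They work on every nonatomic probability space.

\begin{example}[The exponent $2$]\label{ex:two}
Let $p\ge2$, $K\equiv\R^2$, $\Lambda=\R_-$, $g(\xi)=\xi_1^2-\xi_2^2$ and $u\equiv(0,1)$. Then $A=0$, $u\in\LL$ and $Y_0=\R_+$. Since $P$ is a continuous quadratic form with $P(u)=-1$, some $\U_\delta(u)$ is contained in $S$. The system is therefore subregular in the direction $u$. The multiplier $y=1$ violates \eqref{eq:W}, so ordinary subregularity fails by Theorem~\ref{thm:main}.
\end{example}

\begin{example}[The exponent $4$]\label{ex:four}
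Let $p\ge2$, $K\equiv\R^2$, $\Lambda=\{0\}\times\R_-$ and $u\equiv(0,1)$. For $\lambda\in\{0,2\}$, let $P=(P_1,P_2)$ be given by
\[
    P_1(x):=\int(x_1-\lambda x_2^2)\,d\mu,\qquad
    P_2(x):=\int\Big(\frac{x_2^4}{1+x_2^4}-x_1^2\Big)\,d\mu.
\]
Assumption \eqref{eq:H} holds. For both values of $\lambda$, we have $Ax=(\int x_1\,d\mu,\,0)$, $u\in\LL$ and $Y_0=\{0\}\times\R_+$. Since $P_2(tu)>0$ for $t>0$, quasi-normality fails in the direction $u$: take $y=y_k=(0,1)$, $s_k=0$ and $u_k=u$.

Let $\lambda=2$ and $p\ge4$. By continuity at $u$ and homogeneity, there is $\delta>0$ such that
\[
    \int x_2^4\,d\mu\le4\Big(\int x_2^2\,d\mu\Big)^2\qquad\forall x\in\U_\delta(u).
\]
For $x\in\U_\delta(u)$, put $\tilde x:=(x_1-P_1(x),x_2)$. Then $P_1(\tilde x)=0$, and Jensen's inequality gives
\[
    \int\tilde x_1^2\,d\mu\ge\Big(\int\tilde x_1\,d\mu\Big)^2=4\Big(\int x_2^2\,d\mu\Big)^2\ge\int x_2^4\,d\mu.
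\]
Hence $\tilde x\in S$ and $\dist(x,S)\le|P_1(x)|\le r(x)$. The system is subregular in the direction $u$, although it is not quasi-normal there. By Theorem~\ref{thm:four}, the same system is not subregular in that direction when $2\le p<4$.

For $\lambda=0$ we have $r(tu)=P_2(tu)>0$. By Lemma~\ref{lem:first}(iii), subregularity in the direction $u$ then fails. Thus, for each $p\ge4$, we have two systems with the same $\K$, $\Lambda$, $A$, $Y_0$ and abnormal Lagrangians, only one of which is subregular in the direction $u$. No condition formulated in terms of these data and $u$ alone can be both necessary and sufficient when $p\ge4$.
\end{example}

\begin{example}[Curved pointwise constraints]\label{ex:curved}
Let $2<p<4$, $\Lambda=\{0\}\times\R_-$, $u\equiv(0,1,0)$ and
\[
    K\equiv\{\xi\in\R^3\mid\xi_3\ge|\xi_2|^{p/2}\}.
\]
Put $P_1(x):=\int(x_1-2x_3)\,d\mu$, and let $P_2$ be as in Example~\ref{ex:four}. The constant functions $x_t:=(0,t,t^{p/2})$ belong to $\K$, and $x_t/t\to u$. Since $Au=0$, we have $u\in\LL$. Moreover, $(0,1)\in Y_0$ and $P_2(x_t)>0$, so relative quasi-normality fails in the direction $u$.

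As before, there is $\delta>0$ such that $\int|x_2|^p\,d\mu\le4\big(\int|x_2|^{p/2}\,d\mu\big)^2$ on $\U_\delta(u)$. For $x\in\K\cap\U_\delta(u)$, the point $\tilde x:=(x_1-P_1(x),x_2,x_3)\in\K$ satisfies $P_1(\tilde x)=0$ and
\[
\begin{aligned}
    \int\tilde x_1^2\,d\mu&\ge4\Big(\int x_3\,d\mu\Big)^2\ge4\Big(\int|x_2|^{p/2}\,d\mu\Big)^2\\
    &\ge\int|x_2|^p\,d\mu\ge\int\frac{x_2^4}{1+x_2^4}\,d\mu.
\end{aligned}
\]
Thus $\tilde x\in S$, and \eqref{eq:eb} holds with $\kappa=1$. Polyhedrality therefore cannot be omitted from Theorem~\ref{thm:four} for any $p\in(2,4)$.
\end{example}

\section{Optimality Conditions for Integral Objectives}\label{sec:opt}

In \cite[Theorems~3.8 and~5.1]{MY}, subregularity in a critical direction yields stationarity of the Lagrangian. For \eqref{eq:model}, Theorem~\ref{thm:main} shows that subregularity in any direction of $\LL$ already implies the relative interior condition of the classical theory of such problems (cf.\ \cite{AP,Gi2}). For an integral objective, the direction therefore need not be critical, and the Lagrangian attains a global minimum.

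\begin{theorem}\label{thm:opt}
Under the standing assumptions, suppose that \eqref{eq:model} is subregular in some direction $u\in\LL$. Then $P(\K)$ is convex and $\Lambda\cap\ri P(\K)\ne\emptyset$.

Suppose further that the origin is a local minimizer on $S$ of $J(x):=\int j(\omega,x(\omega))\,d\mu$, where the real-valued function $j(\cdot,x(\cdot))$ is integrable for every $x\in\K$. Then there is $y\in\Lambda^\circ$ such that
\begin{equation}\label{eq:minprinciple}
    J(x)+P_y(x)\ge J(0)\qquad\forall x\in\K.
\end{equation}
\end{theorem}

\begin{proof}
Convexity follows from Lemma~\ref{lem:mix}. We claim that
\begin{equation}\label{eq:slater}
    y\in\Lambda^\circ,\ P_y\ge0\text{ on }\K\quad\Longrightarrow\quad P_y=0\text{ on }\K.
\end{equation}
Differentiating along segments from the origin shows that such a $y$ belongs to $Y_0$. Alternative (ii) of Theorem~\ref{thm:main} would give $P_y(x_t)<0$ at the points of Lemma~\ref{lem:first}(i). Hence \eqref{eq:W} holds, which proves \eqref{eq:slater}. By \eqref{eq:sep}, $\Lambda\cap\ri P(\K)\ne\emptyset$.

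The rest is the classical separation argument. Mixing the origin with any $z\in S$ for $(J,P)$, with a small weight, shows that the origin minimizes $J$ on all of $S$. The set
\[
    E:=\{(J(x)-J(0)+a,\,P(x))\mid x\in\K,\ a\ge0\}
\]
is convex and contains the origin. Its relative interior does not meet $\R_-\times\Lambda$, because the first coordinate of a relative interior point can be decreased within $E$. By \eqref{eq:sep}, some $(\lambda,y)\in\R_+\times\Lambda^\circ$ is nonnegative and not identically zero on $E$. The case $\lambda=0$ is excluded by \eqref{eq:slater}. Dividing by $\lambda$ gives \eqref{eq:minprinciple}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For smooth integral constraints with polyhedral pointwise constraints on a nonatomic space $L^p$, there are three regimes. When $1<p<2$, subregularity in a linearized feasible direction, relative quasi-normality in that direction, and ordinary subregularity coincide. When $2\le p<4$, the directional property can be strictly weaker than the ordinary one, but relative quasi-normality still characterizes it. When $p\ge4$, quasi-normality is sufficient but not necessary, and an exact criterion must use more than the linearization and the abnormal Lagrangians. Theorem~\ref{thm:main} gives such a criterion, in which the additional information is the square of the constraint residual.

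\end{document}
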